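\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\let\hat\widehat
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathbb K}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Vol}{{\sf Vol}}
\newcommand{\tO}{\widetilde O}
\newcommand{\tD}{\widetilde D}
\newcommand{\dH}{\,d\mathcal H}

\title{The Exact Gain and the Sharp Bandwidth Threshold\\ of Mean Shift Denoising}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how much mass one step of the mean shift moves into a density level set when it is applied to a sample of size $n$ in $\R^d$. Xiang and Chen bounded the population gain from below by a multiple of $h^2$, where $h$ is the bandwidth, and passed to the sample through a uniformly consistent estimate of the gradient. We find the leading term of the expected gain of the sample algorithm, with no condition linking $n$ and $h$, and show that it is always positive. We then prove a central limit theorem in the dense, intermediate and sparse regimes. As a result, the level set gains points with probability tending to one if and only if $nh^3\min(1,nh^d)\to\infty$. For $d\ge4$ this includes bandwidths at which the density estimator itself is inconsistent.
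\end{abstract}

\section{Introduction}

Mean shift denoising (MSD) replaces each observation by a kernel-weighted average of the data around it \cite{FH,Cheng,CM}. Its purpose is to move points into the regions where the underlying density $p$ is high. A natural measure of success is therefore the increase in the mass of a level set $L_\lambda=\{p\ge\lambda\}$.

Xiang and Chen \cite{XC} introduced this point of view. Their main theorem says that the population map $x\mapsto x+ch^2\nabla p(x)/p(x)$ raises the mass of $L_\lambda$ by at least a constant times $h^2$. Their version for a sample has two error terms: $O_P(n^{-1/2})$, and $h^2$ times the uniform error of the estimated density and gradient. It shows a gain when
\begin{equation}
nh^4\to\infty\quad\text{and}\quad nh^{d+2}/\log n\to\infty. \label{eq::old}
\end{equation}
The second condition is demanding; for data with eight features it asks for $n\gg h^{-10}$. When $nh^{d+2}\to0$, the displacement of a point is mostly sampling noise. Independent noise spreads a distribution out, so even the sign of the effect is then in question.

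{\bf Our Contributions.}
We analyze the sample algorithm directly.
\begin{itemize}
\item We show that the expected gain is $h^2\,\gamma\big((n-1)h^d\lambda\big)\int_{\partial L_\lambda}|\nabla p|$, up to a relative error $O(h^{1-\epsilon})$ that is uniform over all $n\ge2$. The function $\gamma$ is explicit and strictly positive. We obtain similar formulas near modes and for general smooth sets.
\item We prove a central limit theorem for the realized gain, whatever the limit of $nh^d$ in $[0,\infty]$. The fluctuations have order $\{h\min(1,nh^d)/n\}^{1/2}$.
\item We replace \eqref{eq::old} by conditions that are necessary and sufficient.
\end{itemize}
These results cover the Gaussian kernel. They need no Morse condition, and $p$ has to be smooth only near the boundary of the set.

{\bf Related Work.}
The closest work is \cite{XC}. One step of the mean shift is also the data sharpening of \cite{CH}, and its population effect was described by a backward heat equation in \cite{WW}. The consistency results for mean shift paths in \cite{AMP,AQ}, and the recent rates for score-based denoisers in \cite{JSS}, rest on consistent estimation of the gradient. A functional central limit theorem for the shifted sample is proved in \cite{CFHH}, in one dimension and at a fixed bandwidth.

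It is known that an average of kernel estimates can behave well when the individual estimates do not; see \cite{CCJ} for average derivatives and \cite{GSB} for graph cuts. In particular, the exponents $1/3$ and $2/(d+3)$ of our threshold appear in \cite{GSB} as a balance between bias and variance. The statistics in those two papers are U-statistics of order two, whereas the gain of MSD is a discontinuous function of a ratio over a whole neighborhood. For its fluctuations we use tools from the study of Poisson functionals \cite{LP}, including localization near a surface as in \cite{Yukich}.

{\bf Outline.}
Section~\ref{sec::review} recalls the algorithm and defines $\gamma$. Section~\ref{sec::theory} states the results, Section~\ref{sec::app} draws consequences for sample size and bandwidth, and Section~\ref{sec::disc} discusses what remains open. The proofs are in the appendix.

\section{Review of Mean Shift Denoising}\label{sec::review}

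Let $X_1,\dots,X_n$ be IID from a distribution $P$ on $\R^d$ with density $p$, and let $K$ be a kernel, scaled so that $K(0)=1$. The denoised points are
$$
Y_i=\frac{\sum_{j=1}^nX_jK\big((X_j-X_i)/h\big)}{\sum_{j=1}^nK\big((X_j-X_i)/h\big)}.
$$
We write
$$
\omega=\int K(u)\,du,\qquad c=\frac1\omega\int u_1^2K(u)\,du,\qquad \kappa=(n-1)h^d.
$$
The Gaussian kernel $e^{-|u|^2/2}$ has $c=1$. As in \cite{XC}, $\hat P_n$ and $\hat Q_n$ are the empirical distributions of the $X_i$ and of the $Y_i$, and $Q$ is the image of $P$ under $x\mapsto x+ch^2\nabla p(x)/p(x)$.

\subsection{The Gain Coefficient}

At scale $h$, the sample around $x$ resembles a Poisson process of intensity $\kappa p(x)$. For a Poisson process $\eta$ of constant intensity $t>0$ on $\R^d$, put $W=1+\sum_{u\in\eta}K(u)$. The \emph{gain coefficient} is
\begin{equation}
\gamma(t)=t\int u_1^2K(u)\,\E\left[\frac{W}{(W+K(u))^2}+tK(u)\int_{\R^d}\int_0^{K(v)}\frac{ds\,dv}{(W+K(u)+s)^3}\right]du. \label{eq::gamma}
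\end{equation}
It is continuous, and we check in Appendix~\ref{app::prelim} that
\begin{equation}
\gamma(t)\ge c\,\frac{\omega t}{4+\omega t},\qquad \lim_{t\to\infty}\gamma(t)=c,\qquad \lim_{t\to0}\frac{\gamma(t)}t=\int\frac{u_1^2K(u)}{(1+K(u))^2}\,du. \label{eq::gprop}
\end{equation}
In particular $\gamma(t)\asymp t\wedge1$.

In the proof, $\gamma$ arises as a difference $a(t)-\frac12(tb(t))'$. Here $a$ measures the drift of a point up the gradient and $b$ is the variance of its displacement. Formula \eqref{eq::gamma} writes this difference as a sum of positive terms, so the drift wins at every intensity.

\section{Theoretical Results}\label{sec::theory}

We write $\mathcal H$ for surface measure (counting measure if $d=1$), $\nu$ for the inward unit normal of a set, $B(x,r)$ for a closed ball, and $A\oplus r$ for the $r$-neighborhood of $A$. We use the following assumptions.
\begin{itemize}
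\item[(K1)] $K$ is radial, measurable and continuous at $0$. Also $0\le K\le K(0)=1$ and $K(u)\le Ce^{-\alpha|u|}$ for some $C,\alpha>0$.
\item[(K2)] $K$ is $C^2$, with first and second derivatives bounded by $Ce^{-\alpha|u|}$.
\item[(A1)] $p$ vanishes outside a bounded set.
\item[(A2)] $\lambda>0$, $\partial L_\lambda$ is nonempty, $p$ is $C^2$ in a neighborhood of $\partial L_\lambda$, and $|\nabla p|\ge g_0>0$ on $\partial L_\lambda$.
\end{itemize}
Assumption (K1) allows the Gaussian, Epanechnikov and flat kernels. Assumption (K2) is used only for the fluctuations. Under (A1--2), $\partial L_\lambda$ is a compact $C^2$ hypersurface, and we set
$$
\Gamma_\lambda=\int_{\partial L_\lambda}|\nabla p|\dH\ \ge\ g_0\,\mathcal H(\partial L_\lambda).
$$

\subsection{Inference for the Population Mean Shift}

The bound of \cite{XC} is $Q(L_\lambda)-P(L_\lambda)\ge ch^2g_0\mathcal H(\partial L_\lambda)/(6\sqrt2)$ for small $h$.\footnote{Their Theorem 1 is printed with an additional factor $1/\lambda$. We quote the form given by their Theorem 6 with their choice $\rho_0=\lambda/2$.} The exact constant is elementary, and is the one suggested by \cite{WW}. We record it as a benchmark.

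\begin{proposition}\label{prop::pop}
Assume (A1--2), and that $\nabla p$ exists $P$-almost everywhere and is bounded. Then $Q(L_\lambda)-P(L_\lambda)=ch^2\Gamma_\lambda+o(h^2)$ as $h\to0$.
\end{proposition}

\subsection{Inference for the Empirical Mean Shift}

Put
$$
t=\kappa\lambda,\qquad \mu_n=h^2\gamma(t)\,\Gamma_\lambda .
$$

\begin{theorem}\label{thm::level}
Assume (K1) and (A1--2). For every $\epsilon\in(0,1)$ there are $C,h_0>0$ such that, for all $h\le h_0$ and all $n\ge2$,
$$
\big|\E\hat Q_n(L_\lambda)-P(L_\lambda)-\mu_n\big|\le Ch^{1-\epsilon}\mu_n .
$$
In particular, for $h_0$ small enough,
$$
\E\hat Q_n(L_\lambda)-P(L_\lambda)\ \ge\ (1-Ch^{1-\epsilon})\,\frac{\omega t}{4+\omega t}\,ch^2g_0\,\mathcal H(\partial L_\lambda)\ >\ 0 .
$$
\end{theorem}

Thus, to first order, the only effect of a finite sample on the expected gain is to replace $c$ by $\gamma(t)$. The same holds near modes and local minima, which were treated at the population level in \cite[Theorem 2]{XC}.

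\begin{theorem}\label{thm::mode}
Assume (K1) and (A1). Let $p$ be $C^2$ near $x_0$, with $p(x_0)>0$ and $\nabla p(x_0)=0$. Let $h\to0$ and $r\to0$ with $r\ge h^{1-\epsilon}$ for some $\epsilon\in(0,1)$. Then, uniformly in $n\ge2$,
$$
\frac{\E\hat Q_n(B(x_0,r))}{P(B(x_0,r))}-1=-h^2\gamma\big(\kappa p(x_0)\big)\left\{\frac{\operatorname{tr}\nabla^2p(x_0)}{p(x_0)}+o(1)\right\}.
$$
\end{theorem}

Next we consider the gain realized on the dataset at hand,
$$
G_n=\hat Q_n(L_\lambda)-\hat P_n(L_\lambda),\qquad\text{and set}\qquad s_n^2=\lambda\,\mathcal H(\partial L_\lambda)\,\frac{h\,(t\wedge1)}{n}.
$$

\begin{theorem}\label{thm::clt}
Assume (K1--2) and (A1--2). Let $n\to\infty$ and $h\to0$, with $t\to t_0\in[0,\infty]$ and $nh(t\wedge1)\to\infty$. There are constants $\mu_n'$ and random variables $Z_n$ such that, for all $\epsilon,q>0$,
$$
G_n=\mu_n'+s_nZ_n+O_P(h^q),\qquad \mu_n'=\mu_n\big(1+O(h^{1-\epsilon})\big),\qquad Z_n\overset{d}{\to}N\big(0,\sigma^2(t_0)\big).
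$$
The variance $\sigma^2(t_0)$ lies in $(0,\infty)$ and depends only on $d$, $K$ and $t_0$. At the two ends,
$$
\sigma^2(0)=\int\frac{|u_1|K(u)}{1+K(u)}\,du,\qquad \sigma^2(\infty)=\int_\R g(s)^2ds,\quad\text{where } g(s)=\frac s\omega\int_{\R^{d-1}}K(s,u')\,du'.
$$
\end{theorem}

For the Gaussian kernel, $\sigma^2(\infty)=1/(4\sqrt\pi)$. If $h$ is at most a negative power of $n$, the term $O_P(h^q)$ can be absorbed into $Z_n$. Comparing $\mu_n$ with $s_n$ gives the exact range in which denoising works.

\begin{corollary}\label{cor::sharp}
Assume (K1--2) and (A1--2), and let $n\to\infty$ and $h\to0$ in any way.
\begin{itemize}
\item \textbf{Gain over the original sample:} the following are equivalent.
\begin{itemize}
\item[(i)] $\Prob\big(\hat Q_n(L_\lambda)>\hat P_n(L_\lambda)\big)\to1$;
\item[(ii)] $G_n/\mu_n\to1$ in probability;
\item[(iii)] $nh^3\min(1,nh^d)\to\infty$.
\end{itemize}
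\item \textbf{Gain over the population:} $\Prob\big(\hat Q_n(L_\lambda)>P(L_\lambda)\big)\to1$ if and only if $nh^4\min(1,nh^d)^2\to\infty$.
\end{itemize}
\end{corollary}

Condition (iii) reads $h\gg n^{-1/3}$ for $d\le3$, and $h\gg n^{-2/(d+3)}$ for $d\ge3$. It allows $nh^{d+2}\to0$ when $d\ge2$, and $nh^d\to0$ when $d\ge4$.

\subsection{Inference for General Sets}

For a bounded set $A$ with nonempty $C^2$ boundary, let ${\sf S}_h(A)=\sup_{0<r\le h}\Vol(\partial A\oplus r)/r$. This quantity is at least $\mathcal H(\partial A)$, and at least a constant times $h^{d-1}$.

\begin{theorem}\label{thm::general}
Assume (K1) and (A1). Let $p$ be positive and $C^2$ in a neighborhood of a compact set $\K$. For every $\epsilon>0$ there are $C,h_0>0$ such that, for all $h\le h_0$, all $n\ge2$ and all bounded $A$ with nonempty $C^2$ boundary $\partial A\subset\K$,
$$
\left|\E\hat Q_n(A)-P(A)-h^2\int_{\partial A}\gamma(\kappa p)\,\nabla p\cdot\nu\dH\right|\le Ch^{3-\epsilon}(\kappa\wedge1)\,{\sf S}_h(A).
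$$
\end{theorem}

Namely, in expectation the sample algorithm takes one step of length $h^2$ of the nonlinear backward diffusion $\partial_sp=-\nabla\cdot(\gamma(\kappa p)\nabla p)$. The linear equation of \cite{WW} is its limit as $\kappa\to\infty$. Taking $A$ to be a level set or a ball gives Theorems~\ref{thm::level} and~\ref{thm::mode}.

\section{Applications}\label{sec::app}

\textbf{Sample Size.} Table~\ref{tab::n} shows how many points are needed to denoise at a given bandwidth, in the dimensions of the clustering examples of \cite{XC}. In high dimensions, the exponent for a gain over the sample is about half of the one in \eqref{eq::old}.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\hline
 & $d=2$ & $d=4$ & $d=7$ & $d=8$\\
\hline
Condition \eqref{eq::old}, without the logarithm & $h^{-4}$ & $h^{-6}$ & $h^{-9}$ & $h^{-10}$\\
Gain over the population (sharp) & $h^{-4}$ & $h^{-4}$ & $h^{-6}$ & $h^{-20/3}$\\
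Gain over the sample (sharp) & $h^{-3}$ & $h^{-7/2}$ & $h^{-5}$ & $h^{-11/2}$\\
\hline
\end{tabular}
\caption{The order of magnitude that $n$ must exceed.}\label{tab::n}
\end{table}

\textbf{Bandwidth.} To first order, $\omega t$ is the expected total weight of the neighbors of a point on $\partial L_\lambda$. By \eqref{eq::gprop}, as $h\to0$, a weight of $4$ gives at least half of the population gain in expectation, and a weight of $36$ gives at least $90\%$. These numbers do not depend on the dimension or the kernel.

\section{Discussion}\label{sec::disc}

We have found the leading term and the limit law of the level-set gain of MSD, and the exact bandwidths at which the gain is positive with high probability. Our results concern one step and non-random sets, and we have not made $C$ and $h_0$ explicit. We do not know whether the gain after several steps is positive at every intensity. Level sets estimated from the same data would also need a separate argument.

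\appendix

\section{Preliminary Estimates}\label{app::prelim}

Throughout, $h$ is small. The letters $C$ and $c_*$ denote positive constants that may change from line to line. They do not depend on $n$, $h$ or the truncation level $k$. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and $B_r=B(0,r)$.

\textbf{Truncation.} Fix a smooth nonincreasing $\chi$ that equals $1$ on $(-\infty,-1/2]$ and $0$ on $[0,\infty)$. Let $K_k(u)=K(u)\chi(|u|-k)$ and $K_\infty=K$. For a point set $\eta$, define
$$
W^k(\eta)=1+\sum_{u\in\eta}K_k(u),\qquad D^k(\eta)=\frac1{W^k(\eta)}\sum_{u\in\eta}uK_k(u).
$$
Then $|D^k|\le k$. Put $Y_i^k=X_i+hD^k(\{(X_j-X_i)/h:j\ne i\})$, so that $Y_i^\infty=Y_i$. We set
$$
R=\lceil\log^2(1/h)\rceil,\qquad \tau=1+\kappa,\qquad \theta=\kappa\wedge1\ \ge h^d .
$$

\textbf{Moments.} Let $1\le k\le\infty$. Let $\eta$ be a Poisson process or an IID sample whose intensity on $B_k$ lies between two constant multiples of $\kappa$. For $|\phi|\le1$ supported in $B_k$, Bernstein's inequality gives
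\begin{equation}
\Prob\Big(\Big|\sum_\eta\phi-\E\sum_\eta\phi\Big|>s\Big)\le2\exp\Big(-\frac{c_*s^2}{\tau\int\phi^2+s}\Big). \label{eq::bern}
\end{equation}
So the centered sum has $L^q$ norm at most $C_q(1+\tau\int\phi^2)^{1/2}$. Taking $\phi=K_k$ and using $W^k\ge1$, we also get
\begin{equation}
\Prob(W^k<c_*\tau)\le Ce^{-c_*\tau},\qquad \|1/W^k\|_q\le C_q/\tau . \label{eq::W}
\end{equation}

\textbf{Poisson formulas.} Let $\Pi$ be a Poisson process with intensity $\rho$. The Mecke formula \cite[Chapter 4]{LP} states that
$$
\E\sum f(x_1,\dots,x_j,\Pi)=\int\E f(x_1,\dots,x_j,\Pi\cup\{x_1,\dots,x_j\})\prod_i\rho(x_i)\,dx_i,
$$
where the sum is over $j$-tuples of distinct points of $\Pi$. Write $\Delta_zH=H(\Pi\cup\{z\})-H(\Pi)$. Every square integrable $H$ satisfies \cite[Chapter 18]{LP}
\begin{equation}
\int(\E\Delta_zH)^2\rho(z)\,dz\le\Var H\le\int\E(\Delta_zH)^2\rho(z)\,dz. \label{eq::poinc}
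\end{equation}

\textbf{Properties of $\gamma$.} Since $W\ge1\ge K$, we have $W/(W+K)^2\ge W/(W+1)^2\ge1/(W+3)$. Jensen's inequality and $\E W=1+\omega t$ give the lower bound in \eqref{eq::gprop}. Continuity and the limit at $0$ follow by bounded convergence. By \eqref{eq::W}, the second term of \eqref{eq::gamma} contributes $O(t^2/(1+t)^3)$. As $t\to\infty$, $W/t\to\omega$ in probability and $t/W$ is bounded in $L^2$, so $\gamma(t)\to c$.

Let $\gamma_R$ be \eqref{eq::gamma} with $K_R$ in place of $K$. We have $K-K_R\le Ce^{-\alpha R/2}e^{-\alpha|u|/2}$, and hence $\|W^\infty-W^R\|_2\le C(1+t)e^{-\alpha R/2}$. Differentiating \eqref{eq::gamma} along the segment from $K_R$ to $K$ and using \eqref{eq::W} gives
\begin{equation}
|\gamma_R(t)-\gamma(t)|\le Ce^{-\alpha R/2}(t\wedge1). \label{eq::gR}
\end{equation}

\section{Proof of Theorem~\ref{thm::general}}\label{app::mean}

The idea is to translate a point together with its neighbors. This leaves its displacement unchanged and alters only the likelihood of the configuration, which is smooth.

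We treat two models at once. In the \emph{sample model}, the neighbors of $X_1$ are $X_2,\dots,X_n$. In the \emph{Poisson model}, needed in Appendix~\ref{app::clt}, they form an independent Poisson process of intensity $(n-1)p$. Write $D=D^R$ and $W=W^R$. The points $x,y$ below lie in a small fixed neighborhood of $\K$, and all bounds are uniform there.

We write $\tO(r)$ for a quantity that, for each $\epsilon>0$, is at most $C_\epsilon h^{-\epsilon}r$ for all small $h$ and all $n$. Powers of $R$ are $\tO(1)$. H\"older's inequality and $\|T\|_{q/(q-1)}\le\|T\|_1^{1-2/q}\|T\|_2^{2/q}$, with $q$ large, give the following rule:
\begin{equation}
\|T\|_1=\tO(r_1),\quad \|T\|_2\le h^{-C}r_1,\quad \|T'\|_q=\tO(r_2)\ \ \forall q\quad\Longrightarrow\quad \E|TT'|=\tO(r_1r_2). \label{eq::rule}
\end{equation}

\subsection{A Flux Formula}

Let $\eta$ consist of the points $(X-X_1)/h$ that lie in $B_R$, where $X$ runs over the neighbors. Let $N$ be its cardinality, and let $\E_x$ denote expectation given $X_1=x$. Under $\E_x$, $\eta$ has intensity $\kappa p(x+hu)$. Put $\pi(x)=h^d\int_{B_R}p(x+hu)\,du$. With respect to a product measure $dx\,d\eta$, the pair $(X_1,\eta)$ has density
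$$
F(x,\eta)=p(x)\prod_{u\in\eta}p(x+hu)\times\begin{cases}(1-\pi(x))^{n-1-N}&\text{(sample model)},\\ e^{-(n-1)\pi(x)}&\text{(Poisson model)}.\end{cases}
$$
The function $\pi$ and its first two derivatives are $O(h^dR^d)$. Hence
\begin{equation}
|\nabla_x\log F|+\|\nabla_x^2\log F\|\le C(N+\tau R^d). \label{eq::der}
\end{equation}
Direct differentiation shows that the score is
\begin{equation}
S=\nabla_x\log F=\nabla\log p(x)+\sum_\eta\psi-\E_x\sum_\eta\psi . \label{eq::score}
\end{equation}
Here $\psi(u)=\nabla\log p(x+hu)$ in the Poisson model, and $\nabla\pi/(1-\pi)$ is added to it in the sample model. In both cases $\psi=\nabla\log p(x)+O(hR)$ on $B_R$.

For fixed $\eta$, the vector $D$ does not depend on $x$. A change of variables and the divergence theorem give
\begin{align*}
\int F(x,\eta)\{1_A(x+hD)-1_A(x)\}\,dx&=\int_A\{F(y-hD,\eta)-F(y,\eta)\}\,dy\\
&=h\int_{\partial A}\int_0^1(D\cdot\nu(y))\,F(y-rhD,\eta)\,dr\dH(y).
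\end{align*}
The first and last expressions involve $F$ only on $\partial A\oplus hR$, so in this computation $F$ may be multiplied by a smooth cutoff that makes it $C^1$. Integrating over $\eta$,
\begin{equation}
\Prob(X_1+hD\in A)-P(A)=\int_{\partial A}J\cdot\nu\dH,\qquad J(y)=h\int_0^1\!\!\int D\,F(y-rhD,\eta)\,d\eta\,dr. \label{eq::flux}
\end{equation}

\subsection{The Likelihood Ratio}

Define
$$
m(x)=\frac{\kappa\int uK_R(u)p(x+hu)\,du}{1+\kappa\int K_R(u)p(x+hu)\,du}=O(h\theta),\qquad \tD=D-m(x).
$$
Then $U=W\tD=\sum_{u\in\eta}(u-m)K_R(u)-m$ has mean zero under $\E_x$. From \eqref{eq::bern}, \eqref{eq::W} and $|D|\le RN$,
\begin{equation}
\|\tD\|_q\le C_q\tau^{-1/2},\qquad \|S\|_q+\|N-\E_xN\|_q=\tO(\tau^{1/2}),\qquad \|D\|_1+\|\tD\|_1=\tO(\theta). \label{eq::mom}
\end{equation}
Fix $y$ and $r\in[0,1]$. By Brouwer's theorem there is an $x\in B(y,h)$ with $x+rh\,m(x)=y$. For this $x$ we have $y-rhD=x-rh\tD$. Therefore
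\begin{equation}
F(y-rhD,\eta)=F(x,\eta)e^{\Lambda},\qquad \Lambda=\log F(x-rh\tD,\eta)-\log F(x,\eta). \label{eq::tilt}
\end{equation}

\begin{lemma}\label{lem::LR}
For each $q$ and all small $h$, under $\E_x$ we have $\|e^{|\Lambda|}\|_q\le C_q$ and $\|e^\Lambda-1+rh\tD\cdot S\|_q=\tO(h^2)$.
\end{lemma}

\emph{Proof.} By Taylor's theorem and \eqref{eq::der},
\begin{equation}
|\Lambda+rh\tD\cdot S|\le Ch^2|\tD|^2(N+\tau R^d),\qquad |\Lambda|\le ChR(N+\tau R^d). \label{eq::taylor}
\end{equation}
Let $\mathcal G=\{W\ge c_*\tau,\ N\le C\tau R^d\}$, with constants chosen so that $\Prob_x(\mathcal G^c)\le Ce^{-c_*\tau}$. In both models $\E_xe^{sN}\le\exp((e^s-1)\E_xN)$. The second bound in \eqref{eq::taylor} and the Cauchy--Schwarz inequality then give
$$
\E_x[e^{q|\Lambda|};\mathcal G^c]\le C\exp(C_qhR^{d+1}\tau-c_*\tau)\le C.
$$
Next let $Z=(|U|+|S|)/(\tau R^d)^{1/2}$. On $\mathcal G$ we have $Z\le C(\tau R^d)^{1/2}$, so \eqref{eq::bern} gives $\Prob_x(Z>s,\,\mathcal G)\le Ce^{-c_*s^2}$ for all $s>0$. On $\mathcal G$, the first bound in \eqref{eq::taylor} gives $|\Lambda|\le ChR^dZ^2$. Since $hR^d\to0$, the first claim follows.

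By \eqref{eq::mom} and \eqref{eq::taylor}, $\|\Lambda+rh\tD\cdot S\|_q=\tO(h^2)$ and $\|\Lambda\|_q=\tO(h)$ for all $q$. The second claim now follows from $|e^\Lambda-1-\Lambda|\le\Lambda^2e^{|\Lambda|}$. \hfill$\square$

\medskip
Applying \eqref{eq::rule} with $T=|D|$, we obtain
\begin{equation}
\int D\,F(y-rhD,\eta)\,d\eta=p(x)\big\{\E_xD-rh\,\E_x[D(\tD\cdot S)]\big\}+\tO(h^2\theta). \label{eq::two}
\end{equation}

\subsection{Drift and Diffusion}

In this subsection $t=\kappa p(y)$. Let $\eta_0$ be a Poisson process of intensity $t$ on $B_R$, with associated variables $N_0,W_0,D_0$. Then $\|D_0\|_q\le C_q\tau^{-1/2}$.

A Bernoulli and a Poisson variable of mean $\pi$ can be coupled at $L^1$ distance at most $\pi^2$. Also $|p(x+hu)-p(y)|\le ChR$ on $B_R$. So we can couple $\eta$ and $\eta_0$ in such a way that the size $N_\triangle$ of their symmetric difference satisfies
$$
\E N_\triangle\le(n-1)\pi^2+C\kappa hR^{d+1}=\tO(\kappa h).
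$$
Since $\|N_\triangle\|_2=\tO(\tau)$ and $\theta\ge h^d$, rule \eqref{eq::rule} applies to $T=N_\triangle$ with $r_1=\kappa h$. Moreover $W(D-D_0)=\sum_\eta(u-D_0)K_R(u)-\sum_{\eta_0}(u-D_0)K_R(u)$, so
\begin{equation}
|D-D_0|\le2RN_\triangle/W. \label{eq::couple}
\end{equation}

\textbf{Drift.} Let $W'=W$ in the Poisson model. In the sample model, let $W'$ be $W$ computed without $X_n$; then $W'\ge W/2$. The Mecke formula in the first case, and exchangeability in the second, give
$$
\E_xD=\kappa\int uK_R(u)\,\{p(x+hu)-p(x)\}\,\E_x\frac1{W'+K_R(u)}\,du .
$$
We could subtract $p(x)$ because $K_R$ is even. The difference $|W'-W_0|$ is at most $N_\triangle$ plus the indicator of an event of probability $\pi$. By \eqref{eq::rule}, replacing $W'$ by $W_0$ changes the inner expectation by $\tO((\kappa h+h^d)/\tau^2)=\tO(h/\tau)$. Expanding $p$ and using that $K_R$ is radial,
\begin{equation}
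\E_xD=h\,a(t)\nabla\log p(y)+\tO(h^2\theta),\qquad a(t)=t\int u_1^2\,\E\frac{K_R(u)}{W_0+K_R(u)}\,du. \label{eq::drift}
\end{equation}

\textbf{Diffusion.} We make three replacements in $\E_x[D(\tD\cdot S)]$, and bound each error by \eqref{eq::rule} and \eqref{eq::mom}.
\begin{itemize}
\item Replace $D$ by $\tD$. The error is at most $|m|\,\E_x|\tD||S|=\tO(h\theta)$.
\item Replace $S$ by $(1+N-\E_xN)\nabla\log p(y)$. By \eqref{eq::score} the difference has $L^q$ norm $\tO(h\tau^{1/2})$. Taking $T=|\tD|$, the error is $\tO(h\theta)$.
\item Replace $\tD$ by $D_0$, and then $N-\E_xN$ by $N_0-\E N_0$. The product $(|\tD|+|D_0|)|1+N-\E_xN|$ has $L^q$ norm $\tO(1)$. So by \eqref{eq::couple} the first error is $\tO(|m|+\kappa h/\tau)$. The second is at most $C\,\E[|D_0|^2(N_\triangle+\E N_\triangle)]=\tO(\kappa h/\tau)$. Both are $\tO(h\theta)$.
\end{itemize}
For bounded $f$, differentiating the Poisson weights gives
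\begin{equation}
t\frac d{dt}\E f(\eta_0)=\E[f(\eta_0)(N_0-\E N_0)]=t\int_{B_R}\E\Delta_vf\,dv. \label{eq::russo}
\end{equation}
Let $b(t)=\E D_{0,1}^2$. By rotation invariance and \eqref{eq::russo}, $\E[D_0D_0^T(1+N_0-\E N_0)]$ is $(tb)'$ times the identity, and $(tb)'=\tO(\theta)$ by \eqref{eq::rule}. Hence
\begin{equation}
\E_x[D(\tD\cdot S)]=(tb)'\,\nabla\log p(y)+\tO(h\theta). \label{eq::diff}
\end{equation}
Insert \eqref{eq::drift} and \eqref{eq::diff} into \eqref{eq::two}, use $p(x)=p(y)+O(h)$ and $a=O(\theta)$, and integrate over $r$. This yields
\begin{equation}
J(y)=h^2\big\{a-\tfrac12(tb)'\big\}\nabla p(y)+\tO(h^3\theta). \label{eq::J}
\end{equation}

\textbf{The coefficient.} Changing the signs of the points of $\eta_0$ independently preserves both the law of $\eta_0$ and the value of $W_0$. So the cross terms in $\E D_{0,1}^2$ vanish, and the Mecke formula gives
$$
b=t\beta,\qquad \beta(t)=\int u_1^2K_R(u)^2\,\E(W_0+K_R(u))^{-2}\,du.
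$$
Thus $a-\frac12(tb)'=(a-b)-\frac12t^2\beta'$. The term $a-b$ is the first term of \eqref{eq::gamma} for the kernel $K_R$. By \eqref{eq::russo}, $-\frac12t^2\beta'$ is the second. So the coefficient in \eqref{eq::J} is $\gamma_R(t)$. With \eqref{eq::gR} and \eqref{eq::flux}, we have shown in both models that
\begin{equation}
\Prob(X_1+hD\in A)-P(A)=h^2\int_{\partial A}\gamma(\kappa p)\nabla p\cdot\nu\dH+\tO(h^3\theta)\,\mathcal H(\partial A). \label{eq::both}
\end{equation}

\subsection{Removing the Truncation}

We return to the sample model. The density of $Y_1^R$ at a point $y$ near $\K$ is $\int F(y-hD,\eta)\,d\eta$. It is at most $C$, by \eqref{eq::tilt} with $r=1$ and Lemma~\ref{lem::LR}. With $u_j=(X_j-X_1)/h$,
$$
|D^\infty-D^R|=\frac1{W^\infty}\Big|\sum_{j\ge2}(u_j-D^R)(K-K_R)(u_j)\Big|\le Ce^{-\alpha R/2}\frac n{W^\infty}.
$$
Choose $r_0$ with $K\ge1/2$ on $B_{r_0}$. Cover the support of $P$ by $O(h^{-d})$ disjoint cubes of diameter $r_0h$. Given that $X_1$ lies in the cube $I$, $2W^\infty$ is at least one plus a binomial variable with parameters $n-1$ and $P(I)$. So the conditional mean of $n/W^\infty$ is at most $2/P(I)$, and $\E[n/W^\infty]\le Ch^{-d}$.

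Take $r=e^{-\alpha R/4}\le h$. By Markov's inequality, for every $q$,
\begin{equation}
\begin{aligned}
\Prob\big(1_A(Y_1)\ne1_A(Y_1^R)\big)&\le\Prob(Y_1^R\in\partial A\oplus r)+\Prob(|Y_1-Y_1^R|>r)\\
&\le Cr\,{\sf S}_h(A)+Crh^{-d}\le C_qh^q\,{\sf S}_h(A).
\end{aligned}\label{eq::trunc}
\end{equation}
Since $\E\hat Q_n(A)=\Prob(Y_1\in A)$ and $\theta\ge h^d$, Theorem~\ref{thm::general} follows from \eqref{eq::both} and \eqref{eq::trunc}. \hfill$\square$

\subsection{Level Sets and Local Modes}

For Theorem~\ref{thm::level}, take $A=L_\lambda$. On $\partial A$ we have $p=\lambda$ and $\nabla p\cdot\nu=|\nabla p|$. Also ${\sf S}_h(A)\le C$ and $\gamma(\kappa\lambda)\asymp\theta$. This gives the first claim, and \eqref{eq::gprop} gives the second.

For Theorem~\ref{thm::mode}, take $A=B(x_0,r)$, so that ${\sf S}_h(A)\le Cr^{d-1}$. Theorem~\ref{thm::general}, used with $\epsilon/2$, has error $o(h^2\theta r^d)$. By \eqref{eq::gprop}, $\log\gamma$ is uniformly continuous as a function of $\log t$. Hence $\gamma(\kappa p)=\gamma(\kappa p(x_0))(1+o(1))$ on $\partial A$, uniformly in $\kappa$. Finally, $|\nabla p|=O(r)$ on $\partial A$ and $\int_{\partial A}\nabla p\cdot\nu\dH=-\int_A\operatorname{tr}\nabla^2p$. Dividing by $P(A)$ completes the proof. \hfill$\square$

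\section{Proof of Theorem~\ref{thm::clt}}\label{app::clt}

We rescale space by $1/h$. Let $A=L_\lambda/h$ and $\Sigma=\partial A$, and let $|\Sigma|=h^{1-d}\mathcal H(\partial L_\lambda)$ be its area. Let $\delta$ be the signed distance to $\Sigma$, positive in $A$. Let $\Pi$ be a Poisson process of intensity $\rho(x)=\kappa p(hx)$.

On $\{|\delta|\le5R\}$ we have $\rho=t(1+O(hR))$, $|\nabla\rho|\le Cth$ and $\|\nabla^2\delta\|\le Ch$. The normal coordinates $(y,s)\mapsto y+s\nu(y)$, $y\in\Sigma$, have Jacobian $1+O(hR)$ there. In a ball of fixed radius around $y\in\Sigma$, the surface converges in $C^1$ to its tangent plane, uniformly in $y$.

For $x\in\R^d$ and $0\le k\le R$, put $W_x^k=W^k(\Pi-x)$, $D_x^k=D^k(\Pi-x)$ and
$$
\xi_x^k(\Pi)=1_A(x+D_x^k)-1_A(x),\qquad H_k=\sum_{x\in\Pi}\xi_x^k(\Pi\setminus\{x\}),\qquad v_n=|\Sigma|\,t\,(t\wedge1).
$$
Then $H_0=0$ and $v_n\sim n^2s_n^2\asymp nh(t\wedge1)$.

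Let $G_n^R$ be $G_n$ with the $Y_i^R$ in place of the $Y_i$. By \eqref{eq::trunc}, $G_n-G_n^R=O_P(h^q)$. The variables $nG_n^R$ and $H_R$ are the same function of the points in $\{|\delta|\le2R\}$, and a rescaled observation falls in this region with probability $O(hR)$. The total variation distance between ${\rm Bin}(j,\pi)$ and ${\rm Poisson}(j\pi)$ is at most $\pi$ \cite{BH}. So there is a coupling with
\begin{equation}
\Prob(nG_n^R\ne H_R)=O(hR). \label{eq::depo}
\end{equation}
Set $\mu_n'=\E H_R/(n-1)$. The Mecke formula and \eqref{eq::both} give $\mu_n'=\mu_n(1+O(h^{1-\epsilon}))$. With $Z_n=(G_n^R-\mu_n')/s_n$, it remains to prove that, when $v_n\to\infty$,
\begin{equation}
(H_R-\E H_R)/\sqrt{v_n}\overset d\to N(0,\sigma^2(t_0)). \label{eq::goal}
\end{equation}

\subsection{Reducing the Range}

\begin{lemma}\label{lem::range}
If $t\le h^{-1/2}$ and $0\le k<R$, then $\Var(H_{k+1}-H_k)\le Ce^{-c_*k}v_n$. Consequently $\Var(H_R-H_k)\le Ce^{-c_*k}v_n$.
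\end{lemma}

\emph{Proof.} For a unit lattice cube $I$, let $T_I=\sum_{x\in\Pi\cap I}|\xi_x^{k+1}-\xi_x^k|(\Pi\setminus\{x\})$. Only $O((k+1)|\Sigma|)$ cubes can contribute, and cubes more than $2(k+1)$ apart contribute independently. Hence
\begin{equation}
\Var(H_{k+1}-H_k)\le C(k+1)^d\sum_I\E T_I^2\le C(k+1)^d\Big(\sum_I\E T_I\Big)^{1/2}\Big(\sum_I\E T_I^3\Big)^{1/2}. \label{eq::cs}
\end{equation}

\emph{First moments.} Let $\bar t=t(1+ChR)$ be an upper bound for $\rho$ on $\{|\delta|\le2R\}$, and let $\bar\E$ refer to a Poisson process of constant intensity $\bar t$. For $|\delta(x)|\le R$, the law of $(\Pi-x)\cap B_R$ has density at most $\exp(CthR^{d+1})\le2$ with respect to this process. Also $\int|1_A(x+v)-1_A(x+v')|\,dx\le|\Sigma||v-v'|$ for all vectors $v,v'$. By the Mecke formula,
$$
\sum_I\E T_I\le2\bar t\,|\Sigma|\,\bar\E|D^{k+1}-D^k|.
$$
Let $\phi=K_{k+1}-K_k$, so that $0\le\phi\le Ce^{-\alpha k/2}e^{-\alpha|u|/2}$. Then
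$$
D^{k+1}-D^k=\frac{\sum u\phi(u)-D^k\sum\phi(u)}{W^{k+1}}.
$$
For $t\le1$, its mean length is at most $Cte^{-c_*k}$. For $t\ge1$, the two sums have $L^2$ norms at most $Ct^{1/2}e^{-c_*k}$ and $Cte^{-c_*k}$. Since $\|D^k\|_4\le Ct^{-1/2}$ and $\|1/W^{k+1}\|_4\le C/t$, the mean length is at most $Ct^{-1/2}e^{-c_*k}$. Thus
\begin{equation}
\sum_I\E T_I\le Ce^{-c_*k}|\Sigma|\min(t^2,t^{1/2}). \label{eq::first}
\end{equation}

\emph{Third moments.} We claim that
\begin{equation}
\E T_I^3\le C(k+1)^{3d}\min(t^2,t^{3/2}). \label{eq::third}
\end{equation}
For $t\le1$ this follows from $T_I\le N'1\{N'\ge2\}$, where $N'$ counts the points of $\Pi$ in $I\oplus(k+1)$.

Now let $1\le t\le h^{-1/2}$. For $1\le l\le R$ and $|\delta(x)|\le R$, \eqref{eq::bern} and \eqref{eq::W} give $\|D_x^l\|_6\le C(t^{-1/2}+h)\le Ct^{-1/2}$. Adding two points raises $|D_x^l|$ by at most $C/W_x^l$, which preserves this bound. Since $\xi_x^l\ne0$ requires $|D_x^l|\ge|\delta(x)|$, this event has probability at most $C(1+\sqrt t|\delta(x)|)^{-6}$, with or without the added points. The Mecke formula and H\"older's inequality give
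$$
\E T_I^3\le C\sum_{j=1}^3\Big(t\int_I(1+\sqrt t\,|\delta(x)|)^{-2}dx\Big)^j\le Ct^{3/2}.
$$
This proves \eqref{eq::third}. Inserting \eqref{eq::first} and \eqref{eq::third} in \eqref{eq::cs} gives the first claim. Summing standard deviations gives the second. \hfill$\square$

\subsection{Situation 1: $t\to t_0<\infty$}

Fix $k\ge1$ and write $\xi=\xi^k$. By the Mecke formula,
\begin{equation}
\Var H_k=\int\E\xi_x^2\,\rho(x)\,dx+\iint\big\{\E[\xi_x(\Pi\cup\{z\})\xi_z(\Pi\cup\{x\})]-\E\xi_x\E\xi_z\big\}\rho(x)\rho(z)\,dx\,dz. \label{eq::var}
\end{equation}
The expectations are bounded, and the integrands vanish unless $|\delta(x)|\le k$ and $|x-z|\le2k$. Write $x=y+s\nu(y)$ and $z=x+u$, and apply a rigid motion that takes $y$ to $0$ and $\nu(y)$ to $e_1$. Fix $u$ and the configuration seen from $x$. For all but finitely many $s$, the indicators of $A$ converge to those of the half-space $\{x_1\ge0\}$, uniformly in $y$.

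If $t_0>0$, the local configuration converges in total variation to a Poisson process of intensity $t_0$. By dominated convergence, $\Var H_k/v_n$ tends to a limit $\sigma_k^2$ that depends only on $d$, $K_k$ and $t_0$.

If $t_0=0$, configurations with three or more points contribute $O(t^3|\Sigma|)$ to \eqref{eq::var}. So
$$
\Var H_k=\iint\big\{\xi_x(\{z\})^2+\xi_x(\{z\})\xi_z(\{x\})\big\}\rho(x)\rho(z)\,dx\,dz+o(v_n).
$$
The points of an isolated pair move toward each other by the fraction $w=K_k(u)/(1+K_k(u))\le1/2$ of their distance. In the half-space limit, $x$ crosses for a set of $s$ of length $w|u_1|$, and both points cross only for a null set of $s$. Hence $\Var H_k/v_n\to\sigma_k^2=\int|u_1|K_k/(1+K_k)\,du$.

\textbf{Normality.} We use \cite[Theorem 2.7]{CS}. Suppose that $M$ centered variables have a dependency graph of maximal degree at most $\Delta\ge1$, that their third absolute moments are at most $\vartheta$, and that their sum has variance $1$. Then the sum is within Kolmogorov distance $75\Delta^{10}M\vartheta$ of $N(0,1)$.

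Split $H_k$ over unit cubes. For fixed $k$ there are $O(|\Sigma|)$ terms, the degree is bounded, and the third moments are $O(t^2)$ by \eqref{eq::third}. If $\sigma_k>0$, the distance after standardization is $O(v_n^{-1/2})$. So $(H_k-\E H_k)/\sqrt{v_n}\to N(0,\sigma_k^2)$ in distribution, and this is trivial if $\sigma_k=0$. By Lemma~\ref{lem::range}, $\sigma_k$ converges to a finite limit $\sigma(t_0)$, and $\sup_n\Var(H_R-H_k)/v_n\to0$ as $k\to\infty$. This proves \eqref{eq::goal} and the formula for $\sigma^2(0)$.

\textbf{Positivity of the variance.} Let $t_0>0$. The lower bound in \eqref{eq::poinc} and the same passage to the limit give $(t_0\wedge1)\sigma_k^2\ge\int_0^\infty f_k(s)^2ds$. Here
$$
f_k(s)=\Prob(D_1^k\ge s)+t_0\int\E\Delta_z\xi_x\,dx,\qquad z=-se_1,
$$
is computed for the half-space and constant intensity $t_0$, and $D_1^k$ is the first coordinate of $D^k$.

Let $u=z-x=(u_1,u')$, and let $\eta$ be the configuration seen from $x$. Its law does not depend on $x$. Put $v=D_1^k(\eta)-u_1$. The first coordinate of the shifted point $x$ is $-s+v$ before $z$ is added, and $-s+vW^k/(W^k+K_k(u))$ afterwards. So $\Delta_z\xi_x\ne0$ forces
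$$
s\le v\le s(1+K(u))\le s(1+Ce^{-\alpha|u'|}).
$$
Integrating over $u_1$ and then $u'$ gives $f_k(s)\ge\Prob(D_1^k\ge s)-Ct_0s$. As $k\to\infty$, $D_1^k\to D_1^\infty$ almost surely, and $D_1^\infty$ is symmetric and not almost surely zero. Hence there is an $s_0>0$ such that $f_k\ge c_*$ on $(0,s_0)$ for all large $k$. Thus $\sigma(t_0)>0$.

\subsection{Situation 2: $t\to\infty$}

Take $k=\min(R,\lceil t\rceil)$, which tends to infinity. If $k<R$, then $t\le h^{-1/2}$ and Lemma~\ref{lem::range} applies. So $\Var(H_R-H_k)=o(v_n)$ in either case, and it suffices to study $H=H_k$. We drop the index $k$ from $\xi$, $W$ and $D$, and compare $H$ with
$$
V=\int\xi_x(\Pi)\rho(x)\,dx\qquad\text{and}\qquad H^{\rm lin}=\sum_{z\in\Pi,\ |\delta(z)|\le2k}g(\delta(z)).
$$
Adding a point $z$ with $|\delta(z)|>2k$ changes none of these variables. Below we assume $|\delta(z)|\le2k$.

\textbf{A good event.} There is a sequence $\epsilon_n\to0$ such that the event
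$$
\mathcal G_z=\Big\{\big|W_x/(\omega t)-1\big|+|D_x|+\|\nabla_xD_x\|\le\epsilon_n\ \text{ for all }x\in B(z,k)\Big\}
$$
satisfies $\Prob(\mathcal G_z^c)\le C_qt^{-q}$ for every $q$, uniformly in $z$.

To see this, let $\phi$ be $K_k$, $u_iK_k$, or a first derivative of one of these. By (K2), $\phi$ is bounded and Lipschitz, uniformly in $k$. The sum $\sum_{y\in\Pi}\phi(y-x)$ has mean $t(\int\phi+O(hR))$. By \eqref{eq::bern}, it deviates from its mean by more than $t^{3/4}$ with probability at most $2e^{-c_*\sqrt t}$. Take a union bound over a $t^{-d-1}$-net of $B(z,k)$, whose size is polynomial in $t$. Outside an event of probability $Ce^{-c_*t}$, the ball $B(z,2k)$ holds at most $Ct^{d+1}$ points, so the sum is within $O(1)$ of its value at the nearest net point. Finally, $\int K_k\to\omega$, and all the other $\phi$ have integral zero. This proves the claim.

\textbf{The effect of one point.} Work on $\mathcal G_z$. The map $x\mapsto y=x+D_x$ is injective on $B(z,k)$, has Jacobian $1+o(1)$, and its image contains $B(z,k-1)$. Adding $z$ moves $y$ by
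$$
\zeta(y)=\frac{K_k(z-x)}{W_x+K_k(z-x)}\,(z-y).
$$
Set $\zeta=0$ outside the image. Uniformly in $y$,
$$
|t\zeta(y)|\le Ce^{-\alpha|z-y|/2},\qquad t\zeta(y)=\omega^{-1}K(z-y)(z-y)+o(1).
$$
Changing variables gives
$$
\Delta_zV=\int\{1_A(y+\zeta(y))-1_A(y)\}\,t(1+o(1))\,dy.
$$
The integrand vanishes unless $|\delta(y)|\le|\zeta(y)|$. The same change of variables therefore gives
\begin{equation}
V_z^*:=\int|\Delta_z\xi_x|\rho(x)\,dx\le C\int_\Sigma e^{-\alpha|z-y'|/2}\dH(y')\le Ce^{-\alpha|\delta(z)|/4}. \label{eq::star}
\end{equation}
For $y=y'+(s/t)\nu(y')$ with $y'\in\Sigma$ and $s$ bounded,
$$
t\,\delta(y+\zeta(y))=s+\omega^{-1}K(z-y')\,(z-y')\cdot\nu(y')+o(1).
$$
Integrate over $s$ and then over $y'$, using the exponential bound on $\zeta$ and the convergence of $\Sigma$ to its tangent plane. We find that $\Delta_zV=g(\delta(z))+o(1)$ on $\mathcal G_z$, uniformly over $z$ with $\delta(z)$ in a bounded set.

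Off $\mathcal G_z$ we use the bound $V_z^*\le Ctk^d\le Ct^{d+1}$. Since $|g(s)|\le Ce^{-\alpha|s|/4}$, the upper bound in \eqref{eq::poinc} and dominated convergence give
$$
\Var(V-H^{\rm lin})\le\int_{|\delta(z)|\le2k}\E\big(\Delta_zV-g(\delta(z))\big)^2\rho(z)\,dz=o(t|\Sigma|)=o(v_n).
$$

\textbf{From the integral to the sum.} Expanding the square and applying the Mecke formula gives the Kabanov--Skorohod isometry
$$
\E(H-V)^2=\int\E\xi_z^2\,\rho(z)\,dz+\iint\E[\Delta_z\xi_x\,\Delta_x\xi_z]\,\rho(x)\rho(z)\,dx\,dz .
$$
On $\mathcal G_z$ we have $|D_z|\le\epsilon_n+C/t$, even after one point is added. So on this event, $\xi_z$ and all the $\Delta_x\xi_z$ vanish unless $|\delta(z)|\le\epsilon_n+C/t$. By \eqref{eq::star},
$$
\E(H-V)^2\le\int_{|\delta(z)|\le2k}\Big(C\,1\{|\delta(z)|\le\epsilon_n+C/t\}+Ct^{d+1}\Prob(\mathcal G_z^c)\Big)\rho(z)\,dz=o(v_n).
$$
Thus $\Var(H-H^{\rm lin})=o(v_n)$. The variable $H^{\rm lin}$ is a Poisson sum of bounded terms, with variance $(1+o(1))v_n\int g^2\to\infty$. It is therefore asymptotically normal. This proves \eqref{eq::goal} with $\sigma^2(\infty)=\int g^2>0$. \hfill$\square$

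\section{Proofs of Corollary~\ref{cor::sharp} and Proposition~\ref{prop::pop}}

\textbf{Corollary~\ref{cor::sharp}.} We have $\mu_n\asymp h^2(t\wedge1)\ge c_*h^{d+2}$ and
$$
(\mu_n/s_n)^2\asymp nh^3\min(1,nh^d)\asymp h^2v_n.
$$
Clearly (ii) implies (i). For the other implications we may pass to subsequences. So assume that $t\to t_0$, that $\mu_n/s_n\to\ell\in[0,\infty]$, and that $v_n$ either tends to infinity or is bounded.

If $v_n\to\infty$, Theorem~\ref{thm::clt} gives $G_n=\mu_n(1+o_P(1))+s_nZ_n$. When $\ell=\infty$, this yields (ii). When $\ell<\infty$, it yields $\Prob(G_n>0)\to\Phi(\ell/\sigma(t_0))<1$, where $\Phi$ is the standard normal distribution function.

If $v_n$ is bounded, then $\ell=0$ and $t$ is bounded, so $n\le Ch^{-d}$. By \eqref{eq::trunc}, a union bound and \eqref{eq::depo}, $nG_n=H_R$ with probability tending to one. The variable $H_R$ is an integer, and $\E H_R\asymp hv_n\to0$. Its variance is bounded, by Lemma~\ref{lem::range} with $k=0$. Cantelli's inequality gives
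$$
\limsup\Prob(H_R\ge1)\le\limsup\frac{\Var H_R}{\Var H_R+(1-\E H_R)^2}<1.
$$
Hence (iii) implies (ii), and (i) fails whenever (iii) fails.

In both cases $G_n=\mu_n(1+o_P(1))+o_P(n^{-1/2})$. Therefore
$$
\sqrt n\,\{\hat Q_n(L_\lambda)-P(L_\lambda)\}=\sqrt n\,\mu_n(1+o_P(1))+\sqrt n\,\{\hat P_n(L_\lambda)-P(L_\lambda)\}+o_P(1).
$$
Since $0<P(L_\lambda)<1$, the second term has a nondegenerate normal limit. So the left side is positive with probability tending to one if and only if $n\mu_n^2\to\infty$, which is the stated condition. \hfill$\square$

\medskip
\textbf{Proposition~\ref{prop::pop}.} Fix a small tube around $\partial L_\lambda$ on which $p$ is $C^2$ and at least $\lambda/2$. A point outside the tube can cross $\partial L_\lambda$ only if $p\le Ch^2$ there. Such points have mass at most $Ch^2\,\Vol(0<p\le Ch^2)=o(h^2)$.

Inside the tube, steps have length $O(h^2)$. A point $y+s\nu(y)$, with $y\in\partial L_\lambda$ and $s=O(h^2)$, moves to signed distance $s+ch^2|\nabla p(y)|/\lambda+O(h^4)$. The density of $P$ in the coordinates $(y,s)$ is $\lambda+O(h^2)$ there. Integrating over $s$ and $y$ gives a net gain of $ch^2\Gamma_\lambda+O(h^4)$. \hfill$\square$

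\end{document}
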